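# Tree moments and sample size thresholds for multi-class index models in the small n, large p case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Index models with an unknown link are used for classification when the number $n$ of observations is far below the number $p$ of covariates. We determine what such data reveal about the link. We treat smooth links with a fixed number of classes and indices, in two settings. In the first, the index directions are Gaussian and the covariates are centered, normalized and satisfy a dimension-free Poincaré inequality; their law and covariance may be unknown. In the second, the covariates are standard Gaussian and the directions are arbitrary orthonormal vectors.

To each finite tree with class labels on its vertices we attach a *tree moment*, built from averaged derivatives of the link. If the smallest tree separating two links has $k\ge1$ edges, the sample size needed to distinguish them is of order $p^{k/(k+1)}$. Below this order all tests fail, and above it a linear-time test succeeds. If no tree separates them, all tests fail for $n\le p^{1-\epsilon}$. We deduce which continuous functionals of the link can be estimated when $n\asymp p^\gamma$, for every $0<\gamma<1$.

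**Keywords:** Average derivatives; Dimension reduction; Generalized linear single-index models; Minimax lower bounds; Multi-class classification.

## 1 Introduction

A microarray experiment records thousands of expression levels on a few dozen tissue samples. To classify such samples, it is common to assume that the class probabilities depend on a few linear combinations of the genes, through a function called the link.

Semiparametric methods such as those of Xia et al. [17] leave the link unspecified. Lambert-Lacroix and Peyre [9] adapted this approach to categorical responses and to $n\ll p$. They estimate the directions by average derivatives and then fit the link to the projected data. Their consistency theorem concerns fixed $p$. They replace the nonparametric fit by a parametric one when there are more than two classes, and also when the projected observations collapse into two groups. This raises a question about the model itself: when $n\ll p$, which features of the link can be known at all?

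Earlier work gives partial answers. In isotropic linear regression, the signal strength can be estimated from about $\sqrt p$ observations, and not from fewer (Dicker [6], Verzelen and Gassiat [16]). Kong and Valiant [8] proved the same for binary logistic regression with Gaussian covariates. They also obtained sublinear sample sizes for unknown covariance. These results assume a known link.

Other results concern $n$ proportional to $p$. Barbier et al. [3] compute optimal errors for a known link, and Chen, Liu and Mukherjee [5] estimate functionals of the coefficients by moments. Sawaya, Uematsu and Imaizumi [13] estimate an unknown monotone link by deconvolution, with one index and Gaussian covariates.

In this paper we describe the range between these two regimes, for smooth links and for the two settings stated in the abstract. The threshold $p^{1/2}$ is the first of a sequence
$$p^{1/2},\quad p^{2/3},\quad p^{3/4},\quad\dots$$
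At the $k$-th threshold, the moments attached to trees with $k$ edges become accessible, and nothing else does. The negative statements hold for all procedures, without any computational restriction. They rest on a general leave-one-out inequality for mixtures (Lemma 1).

Section 2 defines the model and the tree moments. Section 3 gives the estimator and the main results. Section 4 treats examples, and Section 5 contains the proofs.

## 2 Model and Notations

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors. We put $u\cdot v=\sum_l u_lv_l$, also for complex vectors. For a symmetric tensor $A$, $A[u_1,\dots,u_j]$ is the associated multilinear form. Leaving one argument free gives the vector $A[\cdot,u_1,\dots,u_j]$. The variables $Z,Z_1,Z_2,\dots$ are independent $N(0,I_r)$. Total variation distance is denoted by TV, and orthogonal projection on $V$ by $P_V$.

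### 2.2 Multi-class index models

A *link* is a map $\mu=(\mu_0,\dots,\mu_G)$ from $\mathbb R^r$ to the probability vectors on $\{0,\dots,G\}$. Given a $p\times r$ matrix $\Theta$ of directions, we observe $n$ independent copies $W_i=(X_i,Y_i)$ of a pair such that
$$P(Y=y\mid X)=\mu_y(\Theta^\top X).\tag{1}$$
Multinomial logistic regression is the case where the functions $\log(\mu_y/\mu_0)$ are affine. In the single-index model of [9], each $\mu_y$ with $y\ge1$ depends on one linear combination. Links with different numbers of indices are compared by adding dummy variables.

### 2.3 Tree moments

Put $M_j(y)=\mathbb E\nabla^j\mu_y(Z)$. Thus $M_0(y)$ is a class frequency and $M_1(y)$ is an average derivative.

A *tree* $T$ is a finite tree in which every vertex $v$ carries a label $y_v\in\{0,\dots,G\}$. Labels may be repeated. Its *moment* is
$$t_T(\mu)=\mathbb E\Big[\prod_{\{u,v\}\text{ edge}}(\nabla_{z_u}\cdot\nabla_{z_v})\prod_v\mu_{y_v}(z_v)\Big|_{z_v=Z_v}\Big].\tag{2}$$
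In words, we place $M_{\deg v}(y_v)$ at each vertex and contract along the edges. A single edge gives $M_1(y)\cdot M_1(y')$. Tree moments do not change when $\mathbb R^r$ is rotated.

Write a rooted tree as $\tau=(y;\tau_1,\dots,\tau_j)$, where $y$ is the label of the root and the $\tau_l$ are its branches. Let $|\tau|$ be its number of vertices. Define recursively
$$b_\tau=M_{j+1}(y)[\cdot,b_{\tau_1},\dots,b_{\tau_j}]\in\mathbb R^r.\tag{3}$$
The tree $T=(y;\tau_1,\dots,\tau_j)$ has $\sum_l|\tau_l|$ edges, and
$$t_T=M_j(y)[b_{\tau_1},\dots,b_{\tau_j}].\tag{4}$$
Joining the roots of $\tau$ and $\sigma$ gives a tree with $|\tau|+|\sigma|-1$ edges and moment $b_\tau\cdot b_\sigma$.

Finally, $k(\mu,\mu')$ denotes the least number of edges of a tree with $t_T(\mu)\neq t_T(\mu')$. It is infinite if there is no such tree.

## 3 Estimation method

### 3.1 Estimation of tree moments

We work under the following conditions.

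**Conditions**

1. The links belong to the class $\mathcal M$ of infinitely differentiable links such that $\mathbb E\mu_y(Z)\ge\delta$ and $\sup_z|\nabla^j\mu_y(z)|\le B_j$ for all $y$ and all $j\ge1$. The numbers $r$, $G$, $\delta>0$ and $B_j$ are fixed.

2. One of the following holds.

   (a) We have $\mathbb EX=0$, $\mathbb E|X|^2=p$, and $\operatorname{Var}F(X)\le\kappa\,\mathbb E|\nabla F(X)|^2$ for all locally Lipschitz $F$, with $\kappa$ fixed. The entries of $\Theta$ are independent $N(0,1/p)$ variables, independent of the covariates. Error probabilities are averaged over $\Theta$.

   (b) We have $X\sim N(0,I_p)$, and $\Theta$ is an unknown matrix with $\Theta^\top\Theta=I_r$. Errors are maximized over $\Theta$.

Condition 1 requires neither monotonicity nor a nonzero average derivative. The equality $\mathbb E|X|^2=p$ holds for standardized covariates. Condition 2(a) covers Gaussian vectors whose covariance $\Sigma$ has trace $p$ and bounded operator norm. It also covers standardized vectors with independent log-concave coordinates. Our procedures do not use the law of $X$ under 2(a), while our lower bounds allow it to be known.

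Constants $C$ depend only on the fixed quantities above and on the size of the trees involved.

Let $T$ have $k$ edges, and choose any root. Give each vertex its own block of $N=\lfloor n/(2k+2)\rfloor\ge1$ pairs of observations. From a pair $(X,Y),(\tilde X,\tilde Y)$, retain $Y$ and the complex vector $\zeta=X+\mathrm i\tilde X$.

**Algorithm 1**

*Step A. Proceed from the leaves towards the root. At a non-root vertex with subtree $\tau=(y;\tau_1,\dots,\tau_j)$, use its block to compute*
$$\hat b_\tau=\frac1N\sum_i\mathbf 1\{Y_i=y\}\,\zeta_i\prod_{l=1}^j(\hat b_{\tau_l}\cdot\zeta_i).$$

*Step B. At the root, with $T=(y;\tau_1,\dots,\tau_j)$, compute*
$$\hat S=\frac1N\sum_i\mathbf 1\{Y_i=y\}\prod_{l=1}^j(\hat b_{\tau_l}\cdot\zeta_i),\qquad \hat t_T=\hat\omega^{-k}\operatorname{Re}\hat S.$$
*Here $\hat\omega=\max\{1,(Np)^{-1}\sum_i(X_i\cdot\tilde X_i)^2\}$ under 2(a), and $\hat\omega=1$ under 2(b).*

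For a fixed tree, the cost is $O(np)$.

**Theorem 1** (*Consistency*). *Under the conditions, if $p\to\infty$ and $n^{k+1}/p^k\to\infty$, then $\hat t_T-t_T(\mu)\to0$ in probability, uniformly over $\mathcal M$ and over the designs. Under 2(b), $\hat t_T$ is unbiased and its variance is at most $Cn^{-1}(1+p/n)^k$.*

### 3.2 The thresholds in the small n, large p case

Let $Q_\mu$ be the law of the sample averaged over $\Theta$. Under 2(b), the average is taken for the uniform law on matrices with orthonormal columns. For any test of $\mu$ against $\mu'$, the sum of the two error probabilities is at least $1-\mathrm{TV}(Q_\mu,Q_{\mu'})$.

**Theorem 2** (*Distinguishing two links*). *Assume the conditions, and let $\mu,\mu'\in\mathcal M$ and $k\ge1$.*

*(a) If $k(\mu,\mu')\ge k$, then for all $n$ and $p$,*
$$\mathrm{TV}(Q_\mu,Q_{\mu'})\le C\Big(\frac{n^{k+1}}{p^k}+\frac np\Big)^{1/2}.$$

*(b) If $k(\mu,\mu')=k$, $p\to\infty$ and $n^{k+1}/p^k\to\infty$, then a test based on one statistic $\hat t_T$ has both error probabilities tending to zero.*

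The required sample size is therefore of order $p^{k/(k+1)}$, where $k=k(\mu,\mu')$. If $k(\mu,\mu')=\infty$, part (a) applies with every $k$. The total variation distance then tends to zero whenever $n\le p^{1-\epsilon}$, for any fixed $\epsilon>0$.

For the next result, give $\mathcal M$ the topology of locally uniform convergence.

**Theorem 3** (*Estimable functionals*). *Assume the conditions, and let $k\ge1$ and $p\to\infty$.*

*(a) Suppose that $n^k/p^{k-1}\to\infty$ and that $n^{k+1}/p^k$ stays bounded. A continuous functional $\psi:\mathcal M\to\mathbb R$ has a uniformly consistent estimator if and only if it is a function of the moments of the trees with fewer than $k$ edges.*

*(b) Assume 2(b) and $n=o(p)$. Let $T$ have $k$ edges. Suppose that two links in $\mathcal M$ agree on all smaller trees and differ on $T$. Then the minimax mean squared error for $t_T$ is of order $\min(1,p^k/n^{k+1})$, with constants that may depend on these links.*

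Every regime $n\asymp p^\gamma$ with $0<\gamma<1$ falls under part (a), with $k$ determined by $(k-1)/k<\gamma\le k/(k+1)$.

### 3.3 The visible subspace

The collection of all tree moments has a simple interpretation. Let $V(\mu)$ be the span of all the vectors $b_\tau$. Consider the low-dimensional pair $(Z,Y)$ with $P(Y=y\mid Z)=\mu_y(Z)$.

**Theorem 4.** *Let $\mu,\mu'\in\mathcal M$.*

*(a) $V(\mu)$ is the smallest subspace $U$ such that $\mathbb E[Z\mid Y,P_UZ]\in U$ almost surely.*

*(b) We have $k(\mu,\mu')=\infty$ if and only if there is a linear isometry $O$ from $V(\mu)$ onto $V(\mu')$ such that $(Y,OP_{V(\mu)}Z)$ under $\mu$ has the law of $(Y,P_{V(\mu')}Z)$ under $\mu'$.*

Thus samples of size $p^{1-\epsilon}$, as $\epsilon$ decreases to zero, identify exactly the link averaged over $V(\mu)^\perp$, up to a rotation.

### 3.4 Comparison with earlier work

The case $k=1$ corresponds to the threshold of [6, 8, 16]. The estimators of [8] use products of inner products along chains, and Algorithm 1 extends that idea to labelled trees. Tree expansions also describe approximate message passing and low-degree polynomial estimators [4, 11].

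The construction of $V(\mu)$, in which known directions expose new ones, is the staircase mechanism of [1, 15]. Those papers study the recovery of directions by particular classes of algorithms.

The exponents can be guessed by counting. A statistic indexed by a connected graph with $v$ vertices and $e$ edges should have squared signal-to-noise ratio $n^v/p^e$. When $n\ll p$, this can be large only for trees. The difficulty is to exclude all other tests. Comparison with pure noise does not help: if an average derivative is nonzero and $n\gg\sqrt p$, both hypotheses are asymptotically singular with respect to pure noise. The same difficulty in comparing two planted models is treated in [12], for low-degree tests on graphs. To our knowledge, Theorem 2(a) is new for $k\ge2$, even for one Gaussian index.

Our proof uses leave-one-out posteriors, as in the cavity method [14]. The averaging over sample sizes in Lemma 1 is close in spirit to an argument of Montanari [10]. Lemma 2 is a variant of the approximate linearity of random projections found by Hall and Li [7].

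## 4 Examples

In each example, $\mathcal M$ is taken large enough to contain the links considered.

### 4.1 Average derivatives that span the index space

The normalization in [9] requires nonzero average derivatives, and these then span the index space. Suppose that the vectors $M_1(y)$ span $\mathbb R^r$ and that $k(\mu,\mu')\ge2$. After a rotation, the two links have the same $M_1(y)$.

Then $k(\mu,\mu')$ is the first order $j$ at which some $M_j(y)$ differs. Indeed, trees with fewer than $j$ edges involve only tensors of order less than $j$. Stars with $j$ leaves evaluate $M_j(y)$ on a spanning set.

For example, the binary logit and probit links without intercept both have the form $\mu_1(z)=P(\sqrt A\,Z_1\le z)$, with $A>0$ independent of $Z_1$. The variable $A$ is constant for the probit link and nondegenerate for the logit link [2]. We have $M_0(1)=1/2$, $M_2(1)=0$, and
$$\sqrt{2\pi}\,M_1(1)=\mathbb E(1+A)^{-1/2},\qquad \sqrt{2\pi}\,M_3(1)=-\mathbb E(1+A)^{-3/2}.$$
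Choose the probit slope so that the values of $M_1(1)$ agree. By Jensen's inequality, the values of $M_3(1)$ differ. Distinguishing these two links therefore takes order $p^{3/4}$ observations.

### 4.2 The parametric fit

**Corollary 1.** *Assume the conditions, and suppose that all $\mu_y$ are everywhere positive. There is a multinomial logistic link $\mu^\circ$ such that $\mathrm{TV}(Q_\mu,Q_{\mu^\circ})\to0$ whenever $n=o(p^{2/3})$.*

*Proof.* Consider logistic links with $\eta_y=\log(\mu_y^\circ/\mu_0^\circ)$ affine. The criterion $-\mathbb E\sum_y\mu_y(Z)\log\mu_y^\circ(Z)$ is at least
$$\mathbb E\big[\min_y\mu_y(Z)\,\{\max_y\eta_y(Z)-\min_y\eta_y(Z)\}\big].$$
This is a norm on the coefficients, so the criterion has a minimizer. The likelihood equations say that $\mu$ and $\mu^\circ$ have the same $\mathbb E\mu_y(Z)$ and the same $\mathbb E[Z\mu_y(Z)]=M_1(y)$. Theorem 2(a) applies with $k=2$. ∎

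In this range, no test of the logistic model has asymptotic power against $Q_\mu$ beyond its level.

### 4.3 A case where stars do not suffice

Let $G=1$, $r=2$, $|a|,|c|\le1$, and
$$\mu_1(z)=\tfrac12+\tfrac1{10}\{\sin z_1+a\sin z_1\sin z_2+c(\cos z_2-e^{-1/2})\}.$$
Fix $a$ and compare two values of $c$. We have
$$M_1(1)=\tfrac1{10}\begin{pmatrix}e^{-1/2}\\0\end{pmatrix},\qquad M_2(1)=\tfrac1{10}\begin{pmatrix}0&ae^{-1}\\ae^{-1}&-ce^{-1/2}\end{pmatrix}.$$
No star depends on $c$, and neither does the path with three edges. The path with four edges has moment proportional to $a^2c$. For $a\ne0$ the threshold is thus $p^{4/5}$, although the links already differ in $M_2$. For $a=0$ the visible subspace is the first axis, and the two values of $c$ cannot be distinguished with $n\le p^{1-\epsilon}$.

### 4.4 Discussion

We have not determined the exact testing error when $n\asymp p^{k/(k+1)}$, nor the behavior for $n=p^{1-o(1)}$. Condition 2 excludes covariates driven by a few strong factors, and the results do not exploit sparsity of the directions. Both features may be present in expression data, and they can change the thresholds.

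## 5 Appendix

We use two standard facts. First, the Poincaré inequality tensorizes, gives $\Sigma\le\kappa I$, and implies
$$\|F-\mathbb EF\|_{L^j}\le C_j\|\nabla F\|_{L^j},\qquad j=2,4,8,\dots\tag{5}$$
To obtain (5), apply it to $|F-\mathbb EF|^{j/2}$ and use Hölder's inequality inductively. Second, Taylor's formula and $\mu_y\ge0$ give
$$|\nabla\mu_y|^2\le2B_2\,\mu_y.\tag{6}$$
In particular $\sqrt{\mu_y}$ is Lipschitz. Ratios $0/0$ are set to zero.

### 5.1 Proof of five lemmas

**Lemma 1.** *Let $W_1,W_2,\dots$ be independent and identically distributed given a random element $\Theta$. Put $\mathcal F_m=\sigma(W_1,\dots,W_m)$. Let $\xi_i=\xi(\Theta,W_i)$ be square integrable random vectors with $\mathbb E[\xi_1\mid\Theta]=0$. Then*
$$\mathbb E\Big|\mathbb E\Big[\sum_{i\le n}\xi_i\Bigm|\mathcal F_n\Big]\Big|^2\le2n\,\mathbb E\big|\mathbb E[\xi_1\mid\mathcal F_{2n}]\big|^2.$$

*Proof.* The sequence $a_m=\mathbb E|\mathbb E[\xi_1\mid\mathcal F_m]|^2$ is nondecreasing. Fix $m>n$ and put $u_i=\mathbb E[\xi_i\mid\mathcal F_m]$. By Jensen's inequality and exchangeability, the left side is at most
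$$na_m+n(n-1)\,\mathbb E(u_1\cdot u_2).$$

Define $u_1'$ like $u_1$ but with $W_2$ omitted, and $u_2'$ like $u_2$ but with $W_1$ omitted. The vector $\xi_2$ is centered given $\Theta$ and the other observations. Hence $\mathbb E(u_1'\cdot u_2)=\mathbb E(u_1'\cdot\xi_2)=0$, and likewise $\mathbb E(u_1\cdot u_2')=0$.

Given $\Theta,W_3,\dots,W_m$, the vectors $u_1'$ and $u_2'$ are independent with the same law. So $\mathbb E(u_1'\cdot u_2')\ge0$, and
$$\mathbb E(u_1\cdot u_2)\le\mathbb E\{(u_1-u_1')\cdot(u_2-u_2')\}\le\mathbb E|u_1-u_1'|^2=a_m-a_{m-1}.$$
Averaging over $m=n+1,\dots,2n$ gives the bound $na_{2n}+(n-1)(a_{2n}-a_n)\le2na_{2n}$. ∎

**Lemma 2.** *Let $\Theta$ be as in 2(a). Let $U\in\mathbb R^q$, $q\le Cp$, be centered and independent of $\Theta$, with covariance $\Xi$ and Poincaré constant $\kappa$. Let $A_1,\dots,A_d$ be $p\times q$ matrices of operator norm at most $C$. Put $\Lambda_{ab}=\operatorname{tr}(A_a\Xi A_b^\top)/p$ and let $Z^\Lambda\sim N(0,\Lambda\otimes I_r)$.*

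*Let $f$ be smooth on $(\mathbb R^r)^d$, with derivatives of all orders polynomially bounded. Write $F=f(\Theta^\top A_1U,\dots,\Theta^\top A_dU)$. Then*
$$\mathbb E_\Theta\big(\mathbb E_UF-\mathbb Ef(Z^\Lambda)\big)^2\le C/p,$$
$$\mathbb E_\Theta\Big|\mathbb E_U[UF]-\sum_a\Xi A_a^\top\Theta\,\mathbb E\nabla_af(Z^\Lambda)\Big|^2\le C/\sqrt p.$$
*The constants also depend on $d$ and on the bounds for $f$.*

*Proof.* Both left sides are unchanged when an affine function is subtracted from $f$. We may thus assume $\mathbb Ef(Z^\Lambda)=0$ and $\mathbb E\nabla f(Z^\Lambda)=0$.

Let $U'$ be an independent copy of $U$. Let $\Gamma$ be $p^{-1}$ times the Gram matrix of the $2d$ vectors $A_aU$ and $A_aU'$. The two left sides equal $\mathbb E\Psi(\Gamma)$ and $\mathbb E[(U\cdot U')\Psi(\Gamma)]$. Here $\Psi(\Gamma)$ is the mean of $f(z)f(z')$ under $N(0,\Gamma\otimes I_r)$.

The mean of $\Gamma$ is $\Gamma_0=\operatorname{diag}(\Lambda,\Lambda)$. By Gaussian interpolation, differentiating $\Psi$ along the segment from $\Gamma_0$ to $\Gamma$ applies the operator $\frac12\sum_{a,b}(\Gamma-\Gamma_0)_{ab}\nabla_a\cdot\nabla_b$ to the integrand. At $\Gamma_0$ the two factors are independent. So $\Psi$ and its first derivative vanish there, and
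$$|\Psi(\Gamma)|\le C|\Gamma-\Gamma_0|^2(1+|\Gamma|)^C.$$
By (5), every fixed $L^j$ norm of $\Gamma-\Gamma_0$ is $O(p^{-1/2})$, and every such norm of $U\cdot U'$ is $O(p^{1/2})$. Both bounds follow. ∎

**Lemma 3.** *Suppose $k(\mu,\mu')\ge k\ge1$. After a rotation of the argument of $\mu'$, the following holds. Put $\Delta=\mu'-\mu$ and $\mu^s=\mu+s\Delta$. For all $s\in[0,1]$, all $y$ and all $j\ge0$,*
$$\mathbb E\nabla^j\Delta_y(Z)\,[b_{\tau_1}(\mu^s),\dots,b_{\tau_j}(\mu^s)]=0\qquad\text{whenever }\sum_l|\tau_l|\le k-1.\tag{7}$$

*Proof.* Call $\tau$ small if $|\tau|\le k/2$. Joining two small trees gives at most $k-1$ edges. The families $\{b_\tau(\mu)\}$ and $\{b_\tau(\mu')\}$, indexed by small trees, therefore have the same Gram matrix. Rotate $\mu'$ so that they coincide. Induction in (3) then gives $b_\tau(\mu^s)=b_\tau(\mu)$ for all small $\tau$.

If all the $\tau_l$ are small, (4) shows that the left side of (7) is $t_T(\mu')-t_T(\mu)$ for $T=(y;\tau_1,\dots,\tau_j)$. This is zero.

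Otherwise, say $|\tau_1|>k/2$. Then $\sigma=(y;\tau_2,\dots,\tau_j)$ satisfies $|\sigma|\le k-|\tau_1|$, so it is small. The left side of (7) is $b_{\tau_1}(\mu^s)\cdot\{b_\sigma(\mu')-b_\sigma(\mu)\}=0$. ∎

In the last two lemmas we assume 2(a), and the observations are generated by a link $\nu\in\mathcal M$. We fix $k\ge1$, $n\le p$ and $1\le m\le2^kn$, and put
$$\varepsilon=\frac1p+\Big(\frac np\Big)^k.$$
Posterior expectation over $\Theta$ given $\mathcal F_m$ is denoted by $\langle\cdot\rangle_m$. The vectors $X,X_1',X_2',\dots$ are new independent covariates. For any bounded $g$, the quantity $\mathbb E\langle g\rangle_m^2$ is nondecreasing in $m$.

**Lemma 4.** *Let the real functions $g_y(\Theta,x)$ satisfy $\sum_yg_y=0$ and $g_y^2\le K\nu_y(\Theta^\top x)$. Let $h(x)=1$ or $h(x)=x$, and put $\xi_i=h(X_i)g_{Y_i}(\Theta,X_i)/\nu_{Y_i}(\Theta^\top X_i)$. Then*
$$\mathbb E\Big|\mathbb E\Big[\sum_{i\le m}\xi_i\Bigm|\mathcal F_m\Big]\Big|^2\le Cm\,\mathbb E|h(X)|^2\Big\{\sum_y\mathbb E\langle g_y(\Theta,X)\rangle_{2m}^2+K\varepsilon\Big\}.$$

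*Proof.* The $\xi_i$ are square integrable and centered given $\Theta$. Write $\langle\cdot\rangle=\langle\cdot\rangle_{2m-1}$ and $F_y(x)=\langle\nu_y(\Theta^\top x)\rangle$. By Lemma 1 and Bayes' formula, the left side is at most
$$2m\,\mathbb E\Big[|h(X)|^2\sum_y\frac{\langle g_y(\Theta,X)\rangle^2}{F_y(X)}\Big].\tag{8}$$
Each ratio is at most $K$, by Jensen's inequality. We claim that
$$P\{F_y(X)<\delta/2\}\le C\varepsilon.\tag{9}$$

Let $D$ be the conditional probability of the $2m-1$ observed labels given their covariates. Summing over the possible labels gives $\mathbb ED^{-1}\le(G+1)^{2m-1}$. Hence $H=\log(1/D)$ satisfies $\mathbb EH^k\le Cn^k$.

The posterior density relative to the prior is at most $1/D$, so its relative entropy is at most $H$. The entropy inequality gives, for every unit vector $u$,
$$\frac p4\langle|\Theta^\top u|^2\rangle\le H+\log\mathbb E_\Theta e^{p|\Theta^\top u|^2/4}=H+\frac r2\log2.$$
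Since $|u\cdot\nabla F_y|\le B_1\langle|\Theta^\top u|\rangle$, the function $F_y$ is Lipschitz with constant $C\{(1+H)/p\}^{1/2}$. By (5),
$$\mathbb E|F_y(X)-\mathbb E_XF_y|^{2k}\le C(n/p)^k.$$
Jensen's inequality and Lemma 2 give $\mathbb E\{\mathbb E_XF_y-\mathbb E\nu_y(Z)\}^2\le C/p$. As $\mathbb E\nu_y(Z)\ge\delta$, Markov's inequality proves (9).

In (8), bound the ratio by $2\langle g_y\rangle^2/\delta$ when $F_y(X)\ge\delta/2$, and by $K$ otherwise. This proves the case $h=1$. For $h(x)=x$, do the same on the event $|X|^2\le2p$. The complementary event contributes at most $CK\le CpK\varepsilon$ to the expectation, because
$$\mathbb E\big[|X|^2\mathbf 1\{|X|^2>2p\}\big]\le\frac2p\operatorname{Var}|X|^2\le8\kappa.\qquad∎$$

For a function $f$ on $(\mathbb R^r)^d$, define
$$R_m(f)=\mathbb E\big\langle f(\Theta^\top X_1',\dots,\Theta^\top X_d')\big\rangle_m^2,$$
$$f_{a,y}(z_1,\dots,z_{d+1})=\nabla_af(z_1,\dots,z_d)\cdot\nabla\nu_y(z_{d+1}).$$

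**Lemma 5.** *If $f$ is smooth and bounded, with bounded derivatives, then*
$$R_m(f)\le C\Big[\{\mathbb Ef(Z_1,\dots,Z_d)\}^2+\varepsilon+\frac np\sum_{a=1}^d\sum_yR_{2m}(f_{a,y})\Big].$$
*The constant also depends on $d$ and on the bounds for $f$.*

*Proof.* Below, $f$ and its derivatives are evaluated at $(\Theta^\top X_1',\dots,\Theta^\top X_d')$. The Poincaré inequality in the new covariates gives
$$R_m(f)\le\mathbb E\langle\mathbb E_{X'}f\rangle_m^2+\kappa\sum_a\mathbb E|\langle\Theta\nabla_af\rangle_m|^2.$$
By Jensen's inequality and Lemma 2, the first term is at most $2\{\mathbb Ef(Z_1,\dots,Z_d)\}^2+C/p$.

The posterior is the Gaussian prior multiplied by $\prod_i\nu_{Y_i}(\Theta^\top X_i)$ and normalized. Gaussian integration by parts in $\Theta$ yields
$$\langle\Theta\nabla_af\rangle_m=\frac1p\sum_{b=1}^dX_b'\,\langle\nabla_b\cdot\nabla_af\rangle_m+\frac1p\sum_{i\le m}X_i\Big\langle\frac{\nabla_af\cdot\nabla\nu_{Y_i}(\Theta^\top X_i)}{\nu_{Y_i}(\Theta^\top X_i)}\Big\rangle_m.$$
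Zeros of $\nu_y$ cause no difficulty, by (6).

The first term on the right has mean squared norm at most $C/p$. For the second, condition on $X_1',\dots,X_d'$ and apply Lemma 4 with $h(x)=x$ and $g_y=\nabla_af\cdot\nabla\nu_y(\Theta^\top x)$. Its hypotheses hold with $K=C$, by (6) and $\sum_y\nabla\nu_y=0$. The mean squared norm of this term is thus at most
$$C\frac mp\Big\{\sum_yR_{2m}(f_{a,y})+\varepsilon\Big\}.$$
Since $m\le2^kn\le2^kp$, the lemma follows. ∎

### 5.2 Proof of Theorem 1

**Variance.** We work conditionally on $\Theta$. Put
$$L_y[w_1,\dots,w_j]=\mathbb E\Big[\mathbf 1\{Y=y\}\prod_l(w_l\cdot\zeta)\Big].$$
By (5) and Hölder's inequality, $\mathbb E\prod_l|w_l\cdot\zeta|^2\le C\prod_l|w_l|^2$. In particular $|L_y[w_1,\dots,w_j]|\le C\prod_l|w_l|$.

The blocks are independent. So the means $w_\tau=\mathbb E\hat b_\tau$ satisfy
$$w_\tau=L_y[\cdot,w_{\tau_1},\dots,w_{\tau_j}],\qquad \mathbb E\hat S=L_y[w_{\tau_1},\dots,w_{\tau_j}],\tag{10}$$
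and they are bounded. With $\lambda=1+p/N$, we show by induction that
$$\sup_{|u|=1}\operatorname{Var}(u\cdot\hat b_\tau)\le C\lambda^{|\tau|-1}/N,\qquad \mathbb E|\hat b_\tau|^2\le C\lambda^{|\tau|}.$$

Given the branch estimators, the variance of $u\cdot\hat b_\tau$ is at most $CN^{-1}\prod_l|\hat b_{\tau_l}|^2$. The mean of this bound is at most $C\lambda^{|\tau|-1}/N$.

The conditional mean is $L_y[u,\hat b_{\tau_1},\dots,\hat b_{\tau_j}]$, which is linear in each of the independent branch estimators. By the Efron–Stein inequality, its variance is at most
$$C\sum_l\frac{\lambda^{|\tau_l|-1}}N\prod_{l'\ne l}\lambda^{|\tau_{l'}|}\le C\lambda^{|\tau|-1}/N.$$
This proves the first bound. Summing it over the $p$ coordinates gives the second. The same calculation at the root gives $\operatorname{Var}(\hat S\mid\Theta)\le C\lambda^k/N$.

**Mean.** If $X\sim N(0,\Sigma)$, then $\mathbb E[g(X)e^{w\cdot\zeta}]=\mathbb Eg(X+\Sigma w)$. Differentiating at $w=0$ gives
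$$L_y[w_1,\dots,w_j]=\mathbb E_X\nabla^j\mu_y(\Theta^\top X)[\Theta^\top\Sigma w_1,\dots,\Theta^\top\Sigma w_j].\tag{11}$$
Under 2(b), equations (10) and (11) yield $w_\tau=\Theta b_\tau$ and $\mathbb E\hat S=t_T$. This completes that case.

Under 2(a), put $\omega=\operatorname{tr}(\Sigma^2)/p\in[1,\kappa]$. We have $|\Theta|=O_P(1)$, $\Theta^\top\Sigma\Theta=I_r+o_P(1)$ and $\Theta^\top\Sigma^2\Theta=\omega I_r+o_P(1)$. We claim that, for bounded deterministic $u_l\in\mathbb R^r$,
$$L_y[\Sigma\Theta u_1,\dots,\Sigma\Theta u_j]=\omega^jM_j(y)[u_1,\dots,u_j]+o_P(1),$$
$$L_y[\cdot,\Sigma\Theta u_1,\dots,\Sigma\Theta u_j]=\omega^j\,\Sigma\Theta\,M_{j+1}(y)[\cdot,u_1,\dots,u_j]+o_P(1).$$
The second error is measured in Euclidean norm.

For Gaussian $X$, the claim follows from (11). In general, the left sides are $\mathbb E[F\mid\Theta]$ and $\mathbb E[\zeta F\mid\Theta]$, where $F$ is a smooth function of $(\Theta^\top X,\Theta^\top\Sigma X,\Theta^\top\Sigma\tilde X)$ with polynomially bounded derivatives. Apply Lemma 2 to its real and imaginary parts, with $U=(X,\tilde X)$. The resulting approximations depend on the design only through $\Sigma$, so the general case reduces to the Gaussian one.

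Induction in (10) now gives $w_\tau=\omega^{|\tau|-1}\Sigma\Theta b_\tau+o_P(1)$ and $\mathbb E[\hat S\mid\Theta]=\omega^kt_T+o_P(1)$. Finally, $(X\cdot\tilde X)^2/p$ has mean $\omega$ and bounded variance, so $\hat\omega-\omega=o_P(1)$. All these estimates are uniform over $\mathcal M$ and the designs. ∎

### 5.3 Proof of Theorem 2

For part (b), choose a separating tree with $k$ edges. Decide for the link whose moment is closer to $\hat t_T$, and apply Theorem 1.

For part (a), we may assume $n\le p$. We begin with 2(a). Rotate $\mu'$ as in Lemma 3, which does not change $Q_{\mu'}$. The class $\mathcal M$ is convex and rotation invariant, so $\nu=\mu^s$ belongs to $\mathcal M$.

Apply Lemma 5 repeatedly, starting from $R_{2n}(\Delta_y)$. The operation $f\mapsto f_{a,y'}$ attaches a leaf labelled $y'$ to the vertex $a$. After $l$ steps, every function obtained is therefore the integrand of (2) for a tree with $l$ edges. Its root carries $\Delta_y$, and its other vertices carry components of $\mu^s$.

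The Gaussian mean of such a function is the left side of (7), with $\sum_i|\tau_i|=l$. It vanishes for $l\le k-1$. After $k$ steps, there remain a bounded number of bounded functions, each with a factor $(n/p)^k$. Hence, uniformly in $s$,
$$R_{2n}(\Delta_y)\le C\varepsilon.\tag{12}$$

Conditionally on the covariates, the probability of the labels is $q_s=\mathbb E_\Theta\prod_i\mu^s_{Y_i}(\Theta^\top X_i)$. For $0<s<1$,
$$\partial_sq_s=q_s\,\mathbb E\Big[\sum_{i\le n}\frac{\Delta_{Y_i}(\Theta^\top X_i)}{\mu^s_{Y_i}(\Theta^\top X_i)}\Bigm|\mathcal F_n\Big].$$
Moreover $\sum_y\Delta_y=0$ and $\Delta_y^2\le\mu_y^s/\min(s,1-s)$. By Lemma 4 with $h=1$ and (12), the conditional expectation above has second moment at most $Cn\varepsilon/\{s(1-s)\}$ under $Q_{\mu^s}$. Integrating $|\partial_sq_s|$ over the data and over $s$ gives
$$\mathrm{TV}(Q_{\mu^{s_0}},Q_{\mu^{s_1}})\le C\sqrt{n\varepsilon}\int_{s_0}^{s_1}\frac{ds}{\sqrt{s(1-s)}},\qquad0\le s_0\le s_1\le1.\tag{13}$$
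Taking $s_0=0$ and $s_1=1$ proves the result under 2(a).

For 2(b), write a Gaussian matrix of directions as $\Theta=US$, with $S=(\Theta^\top\Theta)^{1/2}$. The matrix $U$ is uniform among matrices with orthonormal columns, and $\mathbb E|S-I_r|\le Cp^{-1/2}$.

By (6), the squared Hellinger distance between the laws of one observation with directions $\Theta$ and $U$ is at most $C|S-I_r|^2$. For any link in $\mathcal M$, the two versions of $Q_\mu$ are therefore within $C\sqrt{n/p}$ in total variation. So (13) holds under 2(b) with an additional term $C\sqrt{n/p}$. ∎

### 5.4 Proof of Theorem 3

(a) Let $t(\mu)$ be the finite vector of moments of trees with fewer than $k$ edges. By the Arzelà–Ascoli theorem, $\mathcal M$ is compact and $t$ is continuous. If $\psi=\varphi\circ t$, then $\varphi$ is uniformly continuous on the compact set $t(\mathcal M)$. Estimate $t$ by Algorithm 1, take a nearest point of $t(\mathcal M)$, and apply $\varphi$. Theorem 1 gives uniform consistency.

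Conversely, suppose that $\psi$ has a consistent estimator, and let $t(\mu)=t(\mu')$. Rotating a link does not change $Q_\mu$, so it does not change $\psi$. We may thus use the segment $\mu^s$ of Lemma 3.

Here $n\varepsilon$ is bounded and $n/p\to0$. By (13), a fixed finite partition of $[0,1]$ makes consecutive laws $Q_{\mu^s}$ at most $1/2$ apart in total variation, for large $p$. Consistency forces $\psi$ to take equal values at consecutive points. Hence $\psi(\mu)=\psi(\mu')$.

(b) The upper bound follows from Theorem 1 and the boundedness of $t_T$ on $\mathcal M$.

For the lower bound, use the segment of Lemma 3 between the two given links. The polynomial $s\mapsto t_T(\mu^s)$ is not constant. Its derivative is therefore bounded away from zero on some closed subinterval of $(0,1)$. In that interval, take two points at distance
$$\eta=c\min\{1,(p^k/n^{k+1})^{1/2}\}.$$
For small $c$ and large $p$, the version of (13) for 2(b) bounds their total variation distance by $1/2$. Their values of $t_T$ differ by a positive multiple of $\eta$. Le Cam's two-point inequality concludes the proof. ∎

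### 5.5 Proof of Theorem 4

Define the Hermite forms $H_j(z)[u_1,\dots,u_j]=\mathbb E\prod_l\{u_l\cdot(z+\mathrm iZ_1)\}$. Gaussian integration by parts gives $M_j(y)=\mathbb E[\mathbf 1\{Y=y\}H_j(Z)]$. When the $u_l$ range over a subspace $U$, these forms span the polynomials in $P_Uz$. Those polynomials are dense in the corresponding Gaussian $L^2$ space.

(a) Call $U$ closed if $M_{j+1}(y)[\cdot,u_1,\dots,u_j]\in U$ for all $y$, all $j\ge0$ and all $u_l\in U$. By (3) and multilinearity, $V(\mu)$ is the smallest closed subspace.

For $w\perp U$ and $u_l\in U$, we have
$$H_{j+1}(z)[w,u_1,\dots,u_j]=(w\cdot z)H_j(z)[u_1,\dots,u_j].$$
By density, $U$ is closed exactly when $\mathbb E[(w\cdot Z)\mathbf 1\{Y=y\}\mid P_UZ]=0$ for all $y$ and all $w\perp U$. This is the stated condition.

(b) By density again, the equality of laws is equivalent to
$$M_j(y)[u_1,\dots,u_j]=M_j'(y)[Ou_1,\dots,Ou_j]\quad\text{for all }y,\ j\ge0,\ u_l\in V(\mu),\tag{14}$$
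where the prime refers to $\mu'$.

If all tree moments agree, the families $\{b_\tau(\mu)\}$ and $\{b_\tau(\mu')\}$ have the same Gram matrix. The map $b_\tau(\mu)\mapsto b_\tau(\mu')$ then extends to an isometry $O$, and (4) gives (14).

Conversely, (14) and induction in (3) give $b_\tau(\mu')=Ob_\tau(\mu)$ for every $\tau$. By (4), all tree moments agree. ∎
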